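# DATA PROCUREMENT WITHOUT A TRUSTED BUYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mechanisms for buying data deter fabricated labels by scoring each delivery against the buyer's test set. But the buyer can fabricate labels too, and a low score saves her money. Can data be traded when no one's labels are verifiable, no outsider absorbs the payments, and participants may collude?

For least squares regression we give an exact answer. Call a payment rule *secure* if it balances the budget, never lets a coalition lower an honest participant's expected payment, and makes every coalition lose money by changing the fitted model. A secure rule exists if and only if the features keep full rank after the records of any two coalitions are deleted, whatever the noise level. Our mechanism, Balanced Attribution via Imaginary Labels (BAIL), attains this boundary. If the market can spare three coalitions, BAIL also keeps the welfare guarantee known for a trusted buyer, up to an arbitrarily small loss. For finite Bayesian decision problems, we show that an honest majority of sufficiently informative participants can replace ground truth exactly. Conversely, if the market splits into two coalitions, the side facing the buyer collects no data in any equilibrium.

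## 1 INTRODUCTION

A developer who buys labels usually checks them against labels of her own. Procurement mechanisms turn this check into money. The GRADES mechanism of Anonymous (2027) selects sellers without seeing their labels, and then pays a bonus that scores each delivery on the test labels of the buyer (the principal). The first step targets Arrow's paradox, that a buyer who has seen information need not pay for it (Arrow, 1962). The second targets fabrication by sellers.

Unless the principal is honest, the second step undoes the first. She supplies the test labels, and bad test labels lower her bill. In Example 2.1 she receives the data and is paid for taking it. Can data be traded when the buyer is trusted no more than the sellers? There are three obstacles.

- **Two-sided fabrication.** When two participants' labels disagree, either may be lying. Under noise, both may also be honest.
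- **No outside bank.** A platform that keeps the fines gains from disagreement, so it is one more participant. Payments must sum to zero.
- **Collusion and copying.** Two colluders can submit one dataset twice, or average their labels to look more accurate than honest sellers.

**Our results** We work first in the least squares model of GRADES, with an arbitrary family of possible coalitions, any of which may include the principal. Our main theorem states that secure payments exist exactly when the feature matrix, viewed as a code, corrects the errors of one coalition (Theorem 2.4). If each participant could fit the model alone and coalitions are limited by size, this means an honest majority.

Noise makes it impossible to decide who lied, yet it does not move this boundary. Under BAIL, an honest participant's expected bonus is exactly an even power of the distortion of her fitted values. BAIL can be attached to any monotone allocation rule at negligible welfare loss (Theorem 2.6), and it deters sellers from skipping data collection (Proposition 2.7). Its payments have large variance when coalitions are large, and we prove that this is unavoidable (Theorem 2.8).

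We then turn to general Bayesian decision problems. Theorem 3.1 is a no-trade theorem for two opposing sides. Theorem 3.2 shows that, in finite models, any payment that refers to the true state can be simulated from the reports, without bias and in the presence of a coalition. As a result, the principal can be refunded exactly the expected damage of any manipulation (Theorem 3.3).

### RELATED WORK

**Scoring delivered data.** GRADES uses trusted test labels. Hu et al. (2026) test a seller's claimed quality statistically, and Azar et al. (2026) let the buyer inspect a few records. Peer prediction replaces ground truth with other reports (Miller et al., 2005), and has been applied to buying data by Cai et al. (2015), Chen et al. (2020) and Chen et al. (2025). These guarantees concern deviations by a single agent.

Jurca & Faltings (2009) compute collusion-resistant rewards for binary reports, and Schoenebeck et al. (2021) tolerate adversarial reporters through robust learning. In both, a trusted center pays. Neyman & Roughgarden (2022) prevent arbitrage by coalitions when the outcome is observed. We know of no earlier characterization of when data payments can be balanced and collusion-proof without ground truth.

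**Balanced budgets.** The conflict between budget balance and effort goes back to Holmström (1982). Eswaran & Kotwal (1984) observed that an outside budget breaker has reason to collude, and MacLeod (2003) showed that a principal's subjective evaluation forces money to be burned. Theorem 3.1 adapts this reasoning to data. Legros & Matsushima (1991) and Rahman & Obara (2010) give duality conditions for attributing unilateral deviations in finite games. Che & Kim (2006) and Safronov (2018) treat collusion in reporting preferences. Theorem 3.3 uses the martingale transfers of Athey & Segal (2013).

**From error correction to payments.** Our rank condition is the usual one for correcting sparse errors without noise (Candès & Tao, 2005). The requirement that no two coalitions cover everyone comes from secure computation (Hirt & Maurer, 2000), as does the idea of recording disputes (Beerliová-Trubíniová & Hirt, 2006). Cancelling Gaussian noise with imaginary noise is a device from measurement error models (Stefanski, 1989). Liu et al. (2020) use unbiased substitutes for ground truth in scoring rules. Our contribution is to make such substitutes exact against a coalition that pools its data.

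## 2 SECURE PROCUREMENT FOR ORDINARY LEAST SQUARES

### 2.1 THE PROCUREMENT GAME

The participants are the principal $0$ and the sellers $[N]$. Participant $i$ has public features $X_i\neq0$ with $d$ columns, and private labels $y_i=X_i\theta+\epsilon_i$. The noise entries are independent $\mathcal N(0,\sigma^2)$, with $\sigma$ known. The vector $y_0$ contains all the principal's labels, including those meant for testing, and $X_0$ has rank $d$. Seller $i$ has a private cost $c_i\in(0,\bar c]$, independent of the labels.

For a task weight $A\succeq0$, the valuation and welfare of $S\subseteq[N]$ are

$$v(S)=\sigma^2\operatorname{tr}\big[A\big(\boldsymbol I(\emptyset)^{-1}-\boldsymbol I(S)^{-1}\big)\big],\qquad W(S)=v(S)-\sum_{i\in S}c_i,$$

where $\boldsymbol I(S)=\sum_{i\in S\cup\{0\}}X_i^\top X_i$. The game proceeds as follows.

1. **Report.** Sellers bid their costs.
2. **Allocate.** Some sellers are hired. Only hired sellers can obtain their labels. Let $T$ consist of them and the principal.
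3. **Deliver and pay.** Each member of $T$ submits sealed labels $\hat y_i$. The labels are opened, the principal receives them, and payments are made.

We assume risk-neutral participants, fair coins and enforceable transfers. No one can verify a label.

**Example 2.1** (A dishonest principal). The GRADES bonus for winner $i$ is the drop in test error from adding her data, minus $v(\{i\})$. Suppose the principal announces her own predictions as the test labels. Her initial error is then zero, and the new error is the squared $A$-distance between the two fits. Their difference has covariance $\sigma^2(\boldsymbol I(\emptyset)^{-1}-\boldsymbol I(\{i\})^{-1})$, so the expected bonus is $-2v(\{i\})$. With capacity one the critical bid is at most $v(\{i\})$, and the honest winner pays the principal on average.

**Coalitions and beliefs.** Let $\mathcal C$ be the family of possible *coalitions*. It contains all singletons and is closed under subsets. Let $t$ be the largest size of a coalition. One coalition $C$ may pool its labels, submit anything, and share its payments, while the others submit their true labels.

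Stack the records of $T$ as $(X,y)$, and write $\check\theta(z)=(X^\top X)^{-1}X^\top z$. As in GRADES, the prior on $\theta$ is uninformative, and participants have no other information about it. Thus a coalition $C\subseteq T$ that has seen $y_C$ believes

$$X_C\theta\sim\mathcal N(\Pi_Cy_C,\ \sigma^2\Pi_C),\tag{1}$$

independently of the other participants' noise. Here $\Pi_C$ projects onto the column space of $X_C$.

A *bonus* $b=(b_i)_{i\in T}$ is a randomized function of $\hat y$ that is unchanged when any $Xu$ is added to $\hat y$. The GRADES bonus has this invariance. Such a function depends only on $\hat y-X\theta$, so Eq. (1) determines its conditional law even when $X_C$ is rank deficient. We consider only bonuses and strategies whose expected payments exist.

**Definition 2.2** (Secure bonus). *A bonus is* secure *if the following hold for every coalition $C\subseteq T$, all labels $y_C$ and all submissions $\hat y_C$.*

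1. **Budget balance.** *Always $\sum_ib_i=0$.*
2. **Protection.** *For $j\notin C$, $\mathbb E[b_j\mid y_C]\ge0$, with equality if $\hat y_C=y_C$.*
3. **Label incentive.** *$\mathbb E[\sum_{i\in C}b_i\mid y_C]$ is at most its value at $\hat y_C=y_C$, and is strictly smaller if $\check\theta(\hat y)\ne\check\theta(y)$.*

Protection is what Arrow's paradox asks for: an honest seller receives her price in expectation, whatever labels the principal and her accomplices submit.

**Definition 2.3** (Redundancy). *A set of participants is $s$-redundant if its features still have rank $d$ after the records of any $s$ coalitions are deleted.*

For example, let $\mathcal C$ consist of all sets of size at most $t$. If every $X_i$ has rank $d$, then $T$ is 2-redundant exactly when $|T|>2t$. If the sellers hold single records in general position, the condition is $|T|\ge d+2t$.

### 2.2 THE BAIL MECHANISM

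Let $T$ be 2-redundant. A *jury* is a subset $B\subseteq T$ whose features have rank $d$. Fix a family $\mathcal B$ of juries such that every coalition is disjoint from at least one of them. The complements of the coalitions always form such a family, and so do any $t+1$ disjoint juries.

Let record $r$ have features $x_r$ and owner $o(r)$, and let $\check\theta_B$ be the least squares fit on the records of $B$. We use the linear forms

$$f_r(z)=z_r-x_r^\top\check\theta(z),\qquad \chi_{r,B}(z)=z_r-x_r^\top\check\theta_B(z).$$

All of them vanish on the column space of $X$.

> **The BAIL bonus.**
> **Input:** juries $\mathcal B$, an even integer $K\ge(t+1)|\mathcal B|$, and a scale $\kappa>0$.
>
> Draw $g\sim\mathcal N(0,\sigma^2\mathbb I)$. For each record $s$, do the following.
>
> 1. **Initialize.** Set the polynomial $Q_s$ to $1$, and give each jury an empty list $L_B$. Call a jury *active* if $L_B\in\mathcal C$. Call a participant a *suspect* if she is on the list of every active jury.
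> 2. **Attribute.** Repeat $K$ times. If there is a suspect, multiply $Q_s$ by $f_s$. Otherwise:
>    - Let $E=\{(r,B):B\text{ active},\ o(r)\notin L_B\}$, and write $f_s=\sum_{(r,B)\in E}\alpha_{r,B}\chi_{r,B}$.
>    - Draw $(r,B)$ uniformly from $E$.
>    - Multiply $Q_s$ by $|E|\alpha_{r,B}\chi_{r,B}$, and add $o(r)$ to $L_B$.
> 3. **Transfer.** The lowest-numbered suspect $i_s$ pays $o(s)$ the signed amount $\kappa\operatorname{Re}Q_s(\hat y+\sqrt{-1}\,g)$.

**Theorem 2.4** (Characterization). *A secure bonus exists on $T$ if and only if $T$ is 2-redundant. In that case the BAIL bonus is secure, and for every coalition $C$, every submission $\hat y_C$ and every $j\notin C$,*

$$\mathbb E[b_j\mid y_C]=\kappa\,\big\|X_j\big(\check\theta(\hat y)-\check\theta(y)\big)\big\|_K^K.\tag{2}$$

*If two coalitions cover $T$, then budget balance and the label incentive are incompatible even without protection.*

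The bonus takes a number of arithmetic operations and membership queries to $\mathcal C$ that is polynomial in the size of $X$ and in $|\mathcal B|$. It is therefore efficient for constant $t$, and for every $t$ when $t+1$ disjoint juries are given.

Fining large residuals would reward colluders who average their labels. BAIL instead *compensates* each participant for her residual, since manipulation by others can only enlarge it in expectation. The difficulty is to finance this without charging anyone honest. The following lemma does so for noiseless labels, and the imaginary noise reduces the general case to that one.

**Lemma 2.5** (Attribution). *The procedure is well defined, and $\mathbb E[Q_s]=f_s^K$ as polynomials. Moreover, $Q_s(z)=0$ for every complex vector $z$ supported on a coalition that does not contain $i_s$.*

The winners of an auction need not form a redundant set. It suffices that the market has redundancy, which can then be bought rarely.

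> **The BAIL Mechanism.**
> **Input:** a monotone allocation rule, an audit probability $\eta\in(0,1)$, and bonus parameters $K,\kappa$.
>
> 1. **Allocate.** Compute the winners $S$ and their critical bids $\tau_i$.
> 2. **Recruit.** With probability $\eta$, hold a secret *audit*: draw $C^*\in\mathcal C$ uniformly and set $R=[N]\setminus C^*$. Otherwise set $R=\emptyset$. Tell each seller privately whether she is in $R$, and hire $S\cup R$.
> 3. **Deliver and pay.** The principal pays $\bar c$ to each seller in $R$ and $\tau_i$ to each $i\in S\setminus R$. In an audit, add the BAIL bonus on $T=\{0\}\cup S\cup R$.

**Theorem 2.6** (Cost incentive and welfare). *Suppose $\{0,\dots,N\}$ is 3-redundant. Then:*

1. *At every bid profile, BAIL satisfies the three conditions of Definition 2.2.*
2. *If the others deliver truthfully, bidding and delivering truthfully is optimal for a seller, whatever the other bids. It is individually rational even if a coalition of others deviates.*
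3. *Expected welfare is at least $W(S)-\eta N\bar c$.*

For instance, the GRADES allocation with capacity $k$ is monotone and satisfies $W(S)\ge(1-e^{-\gamma})v(S')-\sum_{i\in S'}c_i$ for all $|S'|\le k$, where $\gamma$ is a known lower bound on the submodularity ratio of $v$ (Anonymous, 2027, Theorem 2.2). BAIL keeps this guarantee up to $\eta N\bar c$.

The next result lets sellers avoid their costs by inventing or copying labels. It also shows that the guarantees survive when the uninformative prior is replaced by a wide proper one.

**Proposition 2.7** (Fabrication). *In the setting of Theorem 2.6, let $\theta\sim\mathcal N(0,\Lambda\mathbb I_d)$. Let a coalition choose adaptively which of its hired sellers pay their costs and observe their labels. For a large enough $\kappa$, independent of $\Lambda$, no such strategy raises its expected payments net of costs by more than $O(\Lambda^{-K/2})$ as $\Lambda\to\infty$. Every outsider's expected bonus is at least $-O(\Lambda^{-K/2})$.*

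Security against large coalitions requires large stakes under any rule.

**Theorem 2.8** (Stakes). *Let each participant hold one label $y_i=\theta+\epsilon_i$, and let $\mathcal C$ consist of all sets of size at most $t$, where $t\ge2$. Suppose a secure, square-integrable bonus makes participant $j$ lose $F$ in expectation by adding $\sigma$ to her label. Then, under truthful delivery, $b_j$ has standard deviation at least $F\sqrt{(t+1)!/2}$.*

## 3 SECURE PROCUREMENT FRAMEWORK

Now let $\theta$ have a proper prior $\mu$, and let $y_0,\dots,y_N$ be independent given $\theta$. The principal takes an action $a$ and suffers a loss $\ell(\theta,a)\in[0,L]$. Seller $i$ observes $y_i$ only by privately paying $c_i>0$. A coalition maximizes the total utility of its members.

### 3.1 ARROW'S PARADOX

A *protocol* is any game in which participants exchange messages with each other and with a mediator who has no information of his own. The mediator may withhold data. He ends the game by ordering transfers that depend on the messages and sum to zero. The principal may privately receive further test data after she acts.

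**Theorem 3.1** (No trade). *Let the participants be partitioned into coalitions $C$ and $C'\ni0$, each acting as one player. In the sealed delivery game of Section 2.1, with any balanced transfers, $C$ collects no data in any Nash equilibrium. In any protocol, its expected equilibrium collection cost is at most*

$$L\cdot\mathrm{TV}\big(\mathrm{Law}(\theta,y_{C'}),\ \mu\otimes\mathrm{Law}(y_{C'})\big).$$

Thus a principal whose only private labels arrive after she acts cannot buy from a single seller, or from a cartel, even with an escrow.

### 3.2 VIRTUAL GROUND TRUTH

Suppose the sets of states and labels are finite. Call a set $B$ of participants *identifying* if the laws $P_{B,\theta}$ of $y_B$ given $\theta\in\Theta$ are linearly independent. This is the analogue of rank $d$.

**Theorem 3.2** (Virtual ground truth). *Suppose the participants are partitioned into identifying blocks, and no two coalitions together meet every block. For every function $F(\theta,y)$ there is a function $\tilde F(y)$ such that, for every coalition $C$, state $\theta$ and submission $\hat y_C$,*

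$$\mathbb E\big[\tilde F(\hat y_C,y_{-C})\mid\theta\big]=\mathbb E\big[F(\theta,\hat y_C,y_{-C})\mid\theta\big].$$

The hypothesis holds in all large enough markets in which distinct states give each participant distinct label laws. Indeed, any $|\Theta|-1$ participants are then identifying (Section C.2), so $(2t+1)(|\Theta|-1)$ participants suffice.

**Theorem 3.3** (Exact refunds). *Under the hypothesis of Theorem 3.2, let $a(y)$ be a Bayes act. There is a bounded, balanced bonus such that, for every strategy of every coalition $C$ and every $j\notin C$,*

$$\mathbb E[b_j]=\mathbb E\,\ell(\theta,a(\hat y))-\mathbb E\,\ell(\theta,a(y))\ \ge\ 0.\tag{3}$$

*Suppose also that $(\theta,y)$ has full support and that each seller's label law depends on $\theta$. Then some balanced bonus makes collecting and submitting all true labels optimal for every coalition.*

Together with Theorem 3.1, this gives a second characterization. Suppose there are at least two states, the support is full, and every participant is identifying. Then honest collection can be sustained in the delivery game if and only if no two coalitions cover the market.

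An honest majority alone is not enough when the model is too rich for the data.

**Proposition 3.4** (Copying). *Let each participant hold one draw from an unknown distribution on a finite set, with a Dirichlet prior. If all pairs may collude, no payment rule, balanced or not, sustains honest collection, however large $N$ is.*

**Limitations.** Our positive results need public features, a known label model, and transfers that may be large and negative. They do not cover side information about $\theta$ or collusion on bids. For general designs, Theorem 2.4 does not determine when the label incentive is attainable without protection.

## REFERENCES

Anonymous. Truthful data procurement via experimental design. Submission to *ICLR*, 2027.

K. Arrow. Economic welfare and the allocation of resources for invention. In *The Rate and Direction of Inventive Activity*, 1962.

S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 2013.

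P. Azar, S. Goldwasser, A. Moitra, and J. Perdomo. Trust and verification in the new data economy. arXiv:2612.00331, 2026.

Z. Beerliová-Trubíniová and M. Hirt. Efficient multi-party computation with dispute control. *TCC*, 2006.

Y. Cai, C. Daskalakis, and C. Papadimitriou. Optimum statistical estimation with strategic data sources. *COLT*, 2015.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 2005.

Y.-K. Che and J. Kim. Robustly collusion-proof implementation. *Econometrica*, 2006.

K. Chen, A. Clinton, and K. Kandasamy. Incentivizing truthful data contributions in a marketplace for mean estimation. arXiv:2502.16052, 2025.

Y. Chen, Y. Shen, and S. Zheng. Truthful data acquisition via peer prediction. *NeurIPS*, 2020.

M. Eswaran and A. Kotwal. The moral hazard of budget-breaking. *RAND Journal of Economics*, 1984.

M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 2000.

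B. Holmström. Moral hazard in teams. *Bell Journal of Economics*, 1982.

Y. Hu, M. Wainwright, and S. Bates. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821, 2026.

R. Jurca and B. Faltings. Mechanisms for making crowds truthful. *Journal of Artificial Intelligence Research*, 2009.

P. Legros and H. Matsushima. Efficiency in partnerships. *Journal of Economic Theory*, 1991.

Y. Liu, J. Wang, and Y. Chen. Surrogate scoring rules. *EC*, 2020.

W. B. MacLeod. Optimal contracting with subjective evaluation. *American Economic Review*, 2003.

N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 2005.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

E. Neyman and T. Roughgarden. Strictly proper contract functions can be arbitrage-free. *AAAI*, 2022.

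D. Rahman and I. Obara. Mediated partnerships. *Econometrica*, 2010.

M. Safronov. Coalition-proof full efficient implementation. *Journal of Economic Theory*, 2018.

G. Schoenebeck, F.-Y. Yu, and Y. Zhang. Information elicitation from rowdy crowds. *WWW*, 2021.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 1989.

## A PRELIMINARIES

**Lemma A.1** (Imaginary noise). *Let $\xi,\xi'$ be independent centered Gaussian vectors with the same covariance. Then $\mathbb E\,Q(z+\xi+\sqrt{-1}\,\xi')=Q(z)$ for every polynomial $Q$ and complex vector $z$.*

*Proof.* The law of $\xi+\sqrt{-1}\,\xi'$ is invariant under multiplication by unit complex numbers. Hence every homogeneous term of positive degree in the expansion of $Q$ around $z$ has mean zero. □

For any bonus, write $p_j(z)=\mathbb E\,b_j(z+\epsilon)$, where $\epsilon\sim\mathcal N(0,\sigma^2\mathbb I)$.

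**Lemma A.2** (Constant shifts). *Let $e$ be supported on $C$, and let $C$ submit $y_C+e_C$. The average of $\mathbb E[b_j\mid y_C]$ over $y_C\sim\mathcal N(0,\sigma^2\mathbb I)$ is $p_j(e)$.*

*Proof.* By Eq. (1), $y_C-X_C\theta$ is $(\mathbb I-\Pi_C)y_C$ plus an independent $\mathcal N(0,\sigma^2\Pi_C)$ vector. After averaging it is $\mathcal N(0,\sigma^2\mathbb I)$, so $\hat y-X\theta$ has the law of $e+\epsilon$. □

## B PROOFS AND DETAILS FOR SECTION 2

### B.1 Proof of Lemma 2.5

*The expansion exists.* Suppose there is no suspect. Then some jury is active, since otherwise everyone would be a suspect. Let $z$ be annihilated by every $\chi_{r,B}$ with $(r,B)\in E$. For active $B,B'$ and every $i\notin L_B\cup L_{B'}$,

$$X_i\check\theta_B(z)=z_i=X_i\check\theta_{B'}(z).$$

Both lists are coalitions, so 2-redundancy gives $\check\theta_B(z)=\check\theta_{B'}(z)$. Call the common value $u$. Every participant is missing from some active list, so $z=Xu$, and hence $f_s(z)=0$. Since $f_s$ vanishes on the common kernel of the forms indexed by $E$, it lies in their span.

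*A suspect is found.* Each round without a suspect adds a new name to a list of size at most $t$. After $(t+1)|\mathcal B|$ such rounds no jury would be active, and everyone would be a suspect. Once there is a suspect, the lists stop changing. So there is one after $K$ rounds.

*The mean.* Given the earlier rounds, each new factor has mean $f_s$. Therefore $\mathbb E[Q_s]=f_s^K$.

*Vanishing.* Let $z$ be supported on a coalition $C$, with $Q_s(z)\ne0$. Choose a jury $B$ disjoint from $C$. Then $\check\theta_B(z)=0$, so $\chi_{r,B}(z)=z_r$. Each name $o(r)$ on $L_B$ was added together with a factor $\chi_{r,B}$ of $Q_s$. This factor is nonzero at $z$, so $o(r)\in C$. Thus $L_B\subseteq C$, the jury $B$ is active at the end, and $i_s\in L_B\subseteq C$. □

### B.2 Proof of Theorem 2.4

*Sufficiency.* The bonus consists of transfers between participants, so it is balanced. It is invariant because each factor of $Q_s$ vanishes on the column space of $X$.

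Fix $C$, $y_C$, $\hat y_C$ and $j\notin C$. Subtract $X\theta$ from the argument of $Q_s$. Outside $C$, the argument becomes $\epsilon_{-C}+\sqrt{-1}\,g_{-C}$. By Lemma A.1, averaging over these coordinates replaces $Q_s(\hat y+\sqrt{-1}\,g)$ by $Q_s(z)$, where

$$z_C=\hat y_C-X_C\theta+\sqrt{-1}\,g_C,\qquad z_{-C}=0.$$

If $i_s=j$, then $Q_s(z)=0$ by Lemma 2.5. So the transfers that $j$ makes as a suspect have mean zero.

For each of her own records $s$, the same lemma shows that she receives $\kappa\operatorname{Re}\mathbb E f_s(z)^K$ on average. Put $u_s=X_C(X^\top X)^{-1}x_s$, so that $f_s(z)=-u_s^\top z_C$. Since $K$ is even,

$$\mathbb E[b_j\mid y_C]=\kappa\sum_{s:\,o(s)=j}\operatorname{Re}\mathbb E\big[(u_s^\top z_C)^K\mid y_C\big].\tag{4}$$

This identity does not use the prior. Now split

$$u_s^\top z_C=u_s^\top(\hat y_C-y_C)+u_s^\top(y_C-X_C\theta)+\sqrt{-1}\,u_s^\top g_C.$$

As $\Pi_Cu_s=u_s$, Eq. (1) makes the second term $\mathcal N(0,\sigma^2\|u_s\|^2)$. This is also the law of the independent variable $u_s^\top g_C$, so Lemma A.1 removes both terms. The first term equals $x_s^\top(\check\theta(\hat y)-\check\theta(y))$, which proves Eq. (2) and protection.

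By budget balance, the coalition's expected total is

$$-\kappa\big\|X_{T\setminus C}\big(\check\theta(\hat y)-\check\theta(y)\big)\big\|_K^K.$$

The matrix $X_{T\setminus C}$ has rank $d$, so the label incentive follows.

*Necessity.* Suppose $T$ is not 2-redundant. Then there are $u\ne0$ and coalitions $C,C'\subseteq T$ such that $Xu$ is supported on $C\cup C'$. By closure under subsets, we may take $C$ and $C'$ disjoint. Since $Xu\ne0$, we may also assume $X_Cu\ne0$.

Let $e$ equal $X_Cu$ on $C$, and let $e'$ equal $-X_{C'}u$ on $C'$, both zero elsewhere. Then $e-e'=Xu$, so $p_j(e)=p_j(e')$ for every $j$. The shift $e$ changes the fit, because $u^\top X^\top e=\|X_Cu\|^2>0$.

Suppose the bonus is secure. Protection and Lemma A.2 give $p_j(0)=0$ for all $j$. The label incentive then gives $\sum_{j\in C}p_j(e)<0$. But each $j\in C$ lies outside $C'$, so protection gives $p_j(e)=p_j(e')\ge0$. This is a contradiction.

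*Two covering coalitions.* If $C$ and $C'$ partition $T$, take any $u\ne0$ and define $e,e'$ as above. The label incentive makes the gain $\sum_{j\in C}(p_j(e)-p_j(0))$ negative. By budget balance, the gain of $C'$ from $e'$ is its opposite, which is positive. This violates the label incentive for $C'$. □

### B.3 Proof of Theorem 2.6

In an audit, $T$ omits at most the coalition $C^*$. Hence $T$ is 2-redundant and Theorem 2.4 applies. We take $K$ large enough for every possible $T$.

A coalition $C$ learns only $C\cap R$ about the audit. If this set is nonempty, an audit is certain. If it is empty, an audit has conditional probability at least

$$\Pr[\text{audit and }C^*=C]=\eta/|\mathcal C|.$$

A manipulation changes the fit exactly when $\sum_{i\in C\cap T}X_i^\top(\hat y_i-y_i)\ne0$, whoever else is hired. Averaging Eq. (2) over the audit therefore proves the first claim.

For the second, fix $R$ and the other bids. When the others deliver truthfully, a seller's expected bonus is at most zero, and truthful delivery attains zero. If $i\in R$, her remaining utility is $\bar c-c_i\ge0$, whatever she bids. Otherwise she faces a monotone rule with critical-bid payments, where truthful bidding is optimal and individually rational (Myerson, 1981). By protection, manipulation by others cannot make her expected bonus negative.

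Finally, $v$ is monotone, so $W(S\cup R)\ge W(S)-N\bar c$. Since $R$ is empty outside audits, the third claim follows. □

### B.4 Proof of Proposition 2.7

First fix an audited set $T$ and replace $C$ by $C\cap T$. Draw all labels in advance, including those that the coalition never observes. Given $y_C$, the vector $X_C\theta$ is $\mathcal N(Gy_C,\sigma^2G)$, where

$$G=X_C\big(X_C^\top X_C+\sigma^2\Lambda^{-1}\mathbb I\big)^{-1}X_C^\top,\qquad 0\preceq\Pi_C-G=O(1/\Lambda).$$

Put $m_s=u_s^\top(\hat y_C-Gy_C)$ and $\omega_s^2=\sigma^2u_s^\top(\Pi_C-G)u_s$. In $u_s^\top z_C$, the variance of the imaginary noise exceeds that of the real noise by $\omega_s^2$. By Lemma A.1, the term of record $s$ in Eq. (4) is $\mathbb E(m_s+\sqrt{-1}\,\omega_sZ)^K$, with $Z$ standard normal.

The polynomial $m\mapsto\mathbb E(m+\sqrt{-1}\,Z)^K$ is real, monic and of even degree. It is therefore at least $m^K/2$ minus a constant. By homogeneity, uniformly over strategies,

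$$\mathbb E[b_j]\ge\frac\kappa2\sum_{s:\,o(s)=j}\mathbb E[m_s^K]-O(\Lambda^{-K/2})\qquad(j\notin C).\tag{5}$$

This proves the claim about outsiders.

Now fix a seller $i\in C$. The event that $y_i$ is skipped does not depend on $\epsilon_i$, and neither do the submissions on that event. Condition on everything except $\epsilon_i$. On that event $m_s$ is Gaussian, with variance

$$\sigma^2\|(Gu_s)_i\|^2\ \longrightarrow\ \sigma^2\|X_i(X^\top X)^{-1}x_s\|^2\qquad(\Lambda\to\infty).$$

The records outside $C$ span $\mathbb R^d$ and $X_i\ne0$, so this limit is positive for some outside record $s$. The $K$-th moment is at least the variance raised to the power $K/2$. By Eq. (5) and budget balance, the coalition thus loses at least $\kappa\beta\Pr[i\text{ is skipped}]-O(\Lambda^{-K/2})$ for large $\Lambda$. The constant $\beta>0$ can be chosen uniformly over the finitely many triples $(T,C,i)$.

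Given $C\cap R$, the coalition's behavior is independent of the rest of the audit draw, and an audit has probability at least $\eta/|\mathcal C|$. Its expected savings are at most $t\bar c\max_i\Pr[i\text{ is skipped}]$. So $\kappa\ge t\bar c\,|\mathcal C|/(\eta\beta)$ suffices. □

### B.5 Proof of Theorem 2.8

Rescale so that $\sigma=1$, and let $D_z=\exp(z^\top\epsilon-\|z\|^2/2)$. Then $p_j(z)=\mathbb E[b_j(\epsilon)D_z]$ is an entire function. We show that no $p_j$ has a term of degree at most $t$.

Suppose otherwise. Let $k\le t$ be the smallest degree that occurs in any $p_j$, and let $q_j$ be the part of $p_j$ of degree $k$. We have $k\ge1$ because $p_j(0)=0$.

*Restriction to a coalition.* Fix $C\not\ni j$ of size $t$. Write a vector supported on $C$ as $z=w+\delta\mathbf 1_C$ with $w\perp\mathbf 1_C$. Let $\alpha=(\mathbb I-\Pi_C)\epsilon_C$, and define

$$U_\delta(\alpha)=\mathbb E[b_j(\epsilon+\delta\mathbf 1_C)\mid\alpha].$$

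By Eq. (1), this is $j$'s expected bonus when $C$ observes $\alpha$ and adds $\delta$ to each label. Protection gives $U_\delta\ge0$. For $\lambda>0$,

$$p_j(\lambda z)-p_j(\lambda\delta\mathbf 1_C)=\mathbb E\big[U_{\lambda\delta}(\alpha)(D_{\lambda w}-1)\big].$$

Let $\lambda\to0$. On $\{\|\alpha\|\le\lambda^{-1/2}\}$ we have $|D_{\lambda w}-1|=O(\sqrt\lambda)$. Since $U_{\lambda\delta}\ge0$, this event contributes $O(\sqrt\lambda)\,p_j(\lambda\delta\mathbf 1_C)=o(\lambda^k)$. The complement contributes

$$\mathbb E\big[b_j(\epsilon)D_{\lambda\delta\mathbf 1_C}(D_{\lambda w}-1)\mathbf 1\{\|\alpha\|>\lambda^{-1/2}\}\big].$$

By Hölder's inequality this is $O(\Pr[\|\alpha\|>\lambda^{-1/2}]^{1/4})=o(\lambda^k)$. Dividing by $\lambda^k$ gives $q_j(z)=q_j(\delta\mathbf 1_C)$.

So on vectors supported on $C$, we have $q_j(z)=h_j(\sum_iz_i)^k$ for a constant $h_j$. This expression is nonnegative because $p_j\ge0$ on those vectors. The constant is the value of $q_j$ at any coordinate vector of $C$. Since $t\ge2$, it does not depend on $C$.

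*Extension to all vectors.* A monomial of degree $k\le t$ involves at most $t$ variables. The formula therefore holds for all $z$ with $z_j=0$. By invariance under adding multiples of $\mathbf 1$,

$$q_j(z)=h_j\Big(\sum_i(z_i-z_j)\Big)^k\ge0\qquad\text{for all }z.$$

Budget balance gives $\sum_jq_j=0$, so every $q_j$ vanishes. This contradicts the choice of $k$.

*The bound.* For a unit vector $z$, the homogeneous parts of $D_z$ in $z$ are orthogonal Hermite polynomials in $\epsilon$, with squared norms $1/k!$. Only those with $k>t$ contribute to $p_j(z)$. Take $z$ to be the $j$-th coordinate vector. The Cauchy–Schwarz inequality gives

$$F^2=p_j(z)^2\le\mathbb E[b_j^2]\sum_{k>t}\frac1{k!}\le\frac{2\,\mathbb E[b_j^2]}{(t+1)!}.$$

Since $\mathbb E[b_j]=0$, the claim follows. □

## C DETAILS FOR SECTION 3

### C.1 Proof of Theorem 3.1

Fix an equilibrium. Let $M$ be the expected transfer to $C$, and let $\Gamma$ be its expected collection cost. Let $M^\otimes$ be the expected transfer when the two sides run their equilibrium strategies on data generated from two independent draws of $\theta$.

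Either side can produce $M^\otimes$ alone, by simulating all of its data, including any later test data. For $C$ this saves the entire cost, so $\Gamma\le M-M^\otimes$. For $C'$ it lowers the expected bill by $M-M^\otimes$.

In the delivery game, $C'$ can collect as usual and use the simulated data only for its submissions. The submissions of $C$ are unaffected, so the principal can still take her equilibrium action. Hence $M-M^\otimes\le0$, and $\Gamma=0$.

In a general protocol, let the principal also act on the simulated data $y'_{C'}$. Her action is a fixed randomized function of the two sides' data. Her expected loss therefore rises by at most $L$ times the total variation distance between the laws of $(\theta,y_C,y_{C'})$ and $(\theta,y_C,y'_{C'})$. By conditional independence, this is the distance in the statement. The deviation is not profitable, so $M-M^\otimes$, and hence $\Gamma$, obeys the stated bound. □

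### C.2 Proof of Theorem 3.2

For each block $B$ and state $\theta$, linear independence gives a function $\phi_{B,\theta}(y_B)$ with mean $1$ under $P_{B,\theta}$ and mean $0$ under every other state. Define an operator on functions of $y$ by

$$(J_{B,\theta}f)(y)=\phi_{B,\theta}(y_B)\sum_{y'_B}P_{B,\theta}(y'_B)\,f(y'_B,y_{-B}).$$

Operators of different blocks commute with each other and with averaging over other blocks. Moreover:

- (a) Averaging $y_B$ under $P_{B,\theta}$ annihilates $(\mathrm{Id}-J_{B,\theta})f$.
- (b) Averaging $y_B$ under $P_{B,\theta'}$ with $\theta'\ne\theta$ annihilates $J_{B,\theta}f$.

Call a set $H$ of blocks *small* if a single coalition meets all of them. Subsets of small sets are small, and no two small sets contain all blocks between them. Set

$$\tilde F=\sum_{\theta}\ \sum_{H\text{ small}}\ \prod_{B\in H}(\mathrm{Id}-J_{B,\theta})\prod_{B\notin H}J_{B,\theta}\ F(\theta,\cdot).$$

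Let $\theta^*$ be the true state and $H^*$ the set of blocks met by $C$. Fix arbitrary reports in $H^*$, and average all other blocks under $\theta^*$.

Every term with $\theta\ne\theta^*$ vanishes by (b), because some block lies outside $H\cup H^*$. For $\theta=\theta^*$, every term with $H\not\subseteq H^*$ vanishes by (a), whether or not $H$ is small. We may therefore extend the inner sum to all $H$, and the operators then sum to the identity. What remains is the average of $F(\theta^*,\cdot)$. Averaging also over the honest members of the blocks in $H^*$ proves the theorem. □

For the remark after the theorem, take $|\Theta|-1$ participants and a state $\theta$. Assign a different participant to each $\theta'\ne\theta$. Choose a function of her label with mean $1$ under $\theta$ and mean $0$ under $\theta'$. The product of these functions is a valid $\phi_{B,\theta}$, so the set is identifying.

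### C.3 Proof of Theorem 3.3

Let $\Psi_i(\theta,y_0,\dots,y_i)$ be the average of $\ell(\theta,a(y))$ over $y_{i+1},\dots,y_N$ given $\theta$, for $-1\le i\le N$. Put

$$\rho_i=\Psi_i-\Psi_{i-1},\qquad F_j=\sum_{i=0}^N\rho_i-(N+1)\rho_j,\qquad b_j=\tilde F_j(\hat y).$$

The $F_j$ sum to zero and $F\mapsto\tilde F$ is linear, so $b$ is balanced. It is bounded because its domain is finite.

Given $\theta$, the coalition's submissions are independent of the outsiders' labels. Theorem 3.2 therefore gives $\mathbb E[b_j]=\mathbb E F_j(\theta,\hat y)$. For $j\notin C$, the label $y_j$ is independent of all other submissions given $\theta$, so $\mathbb E\rho_j(\theta,\hat y)=0$. The sum $\sum_i\rho_i$ telescopes to $\ell(\theta,a(\hat y))-\Psi_{-1}(\theta)$. This proves the equality in Eq. (3). The inequality holds because $\hat y$ is a randomized function of $y$ and $a$ is a Bayes act.

For the last claim, apply the construction to the Brier loss for predicting $\theta$, multiplied by $\kappa$. Each outsider then receives, in expectation,

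$$\kappa\,\mathbb E\big\|\mu(\cdot\mid\hat y)-\mu(\cdot\mid y)\big\|^2,$$

and there is at least one outsider. So no strategy raises the coalition's expected bonus.

Consider a pure strategy that skips seller $i$ with positive probability. On that event $\hat y$ does not depend on $y_i$. The true posterior does, by full support and because the law of $y_i$ depends on $\theta$. The displayed expectation is therefore positive. There are finitely many pure strategies, so a large $\kappa$ makes all such losses exceed $\sum_ic_i$. Finally, if the coalition contains the principal, skipping data cannot lower her Bayes risk. □

### C.4 Proof of Proposition 3.4

Let the Dirichlet prior have total mass $\alpha$ and mean $\nu$, and let $P$ be the law of truthful reports. Let $P_i$ be the law when $i$ submits a fresh draw from $\nu$. Let $P_{ij}$ be the law when $i$ copies $j$. By exchangeability, $P_{ij}=P_{ji}$.

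Given the other labels, $y_i$ has law $(\alpha\nu+\sum_{j\ne i}\delta_{y_j})/(\alpha+N)$. Hence, for each $i$,

$$\alpha(P_i-P)+\sum_{j\ne i}(P_{ij}-P)=0.$$

Integrate the payment $b_i$ against this identity and sum over $i$:

$$\alpha\sum_i\int b_i\,d(P_i-P)+\sum_{i<j}\int(b_i+b_j)\,d(P_{ij}-P)=0.$$

Each integral is the monetary gain of an individual or a pair from one deviation. If honesty is optimal, all of them are nonpositive, so all are zero. A seller can then submit a draw from $\nu$, lose no payment, and save her cost. This is a contradiction. □
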